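# A Short Proof of the Label Query Bound for Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical labeler tries to recover the binary labels of a random sample by querying a few points in each cluster of a tree. Kpotufe, Urner and Ben-David (2015) bounded the number of queries when the labels are noisy and the tree is built from the sample itself.

We give a simpler proof of their theorem. The dependence of the tree on the data is handled in one step, by a product of weights that take three values. Apart from the inequalities of Markov and Jensen, we quote only Sauer's lemma and Hoeffding's bound for a binomial variable. The algorithm and assumptions are unchanged, and the conclusion is slightly stronger.

## 1. Introduction

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample in which the points $X_{1:n}$ are visible and each label $Y_i\in\{0,1\}$ is revealed only on request. The task is to determine all but an $\epsilon$ fraction of the labels while requesting few of them.

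Savings are possible under a *cluster-assumption*, which says that much of the data lies in regions where one label is rare. These regions are unknown, but Dasgupta and Hsu (2008) showed how to search for them in a hierarchical clustering:

> Query a few random points of a cluster. If nearly all answers agree, give that answer to the whole cluster. If not, move on to its children.

In practice the clustering is fitted to $X_{1:n}$. The points in a cluster are then no longer an independent sample from it, so a label that is rare under the distribution might be common among those points. The main theorem of Kpotufe et al. (2015, Theorem 7) overcomes this difficulty for clusters of bounded VC dimension. The present work gives a short, self-contained proof of that theorem.

### Background and Overview of Results

The guarantees of Dasgupta and Hsu (2008) are expressed through the purity of the sample at hand. Urner et al. (2013) obtained distributional guarantees, for deterministic labels and a tree chosen independently of the data. They introduced the accounting used here: fix a level, pay for the queries made down to that level, and then pay for every point still unlabeled.

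Kpotufe et al. (2015) extended this to noisy labels and data-dependent trees, and we know of no other proof of their result. Its core is their Lemma 16, which says that a rare label stays rare on the sample in every well-populated cluster. They prove it by treating points and labels separately. They write the mean of $\eta(x)=\mathbb P(Y=1\mid X=x)$ on a cluster as an integral over level sets, bound the VC dimension of clusters intersected with level sets, and integrate a relative VC inequality. A second relative VC inequality compares the true and empirical masses of the cluster. They then condition on the points and apply a Bernstein-type inequality to the labels. A third uniform relative bound later counts the unlabeled points.

We keep their outline and thresholds, and replace these steps by two observations.

- **Purity is a linear condition on the labeled pair $(X,Y)$.** If a label is rare in a cluster, a certain three-valued weight has mean at most one. If that label is common on the sample, a product formed from the weights is exponentially large. One application of Markov's inequality excludes this for all clusters at once. We need no level sets, no separate treatment of the labels, and no estimate of the mass of a cluster.
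- **Everything else can be counted in units of $n\epsilon$.** Each cluster visited costs at most one unit, and the number of clusters is bounded by a geometric series. One more unit covers the fluctuation in the number of unlabeled points, so Hoeffding's bound suffices there.

No relative VC inequality or other uniform convergence theorem is invoked. The uniformity comes from Lemma 7, which we prove in a few lines. The resulting bound improves the leading term of the original by a factor $\kappa l$, drops its two deviation terms, and lowers the failure probability from $8\delta$ to $2\delta$.

Lemma 7 combines familiar ideas. The ghost sample is due to Vapnik and Chervonenkis (1971). Catoni (2004) and Portier (2026) introduce it through Jensen's inequality inside an exponential moment. The closest argument we know is Portier's treatment of sets containing no sample point, where each pattern also contributes at most one. Normalizing a weight over a pair is used in tests of exchangeability (Saha and Ramdas, 2024). The transform $2w/(w+1)$ appears in the analysis of maximum likelihood (van de Geer, 2000), and sums of maximal probabilities go back to Shtarkov (1987). Obtaining multiplicative bounds from a shifted linear statistic is the theme of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).

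## 2. Preliminaries

The setting is that of Kpotufe et al. (2015). The space $\mathcal X$ has diameter $1$, the pairs $(X_i,Y_i)$ have law $P_{X,Y}$, and $\mu$ and $\mu_n$ are the marginal and empirical measures on $\mathcal X$. Sample points are identified by their indices. As usual, the sets and suprema that occur are assumed measurable.

### 2.1. Hierarchical Partitioning Procedures

**Definition 1.** A *hierarchical-clustering procedure* $T$ maps $X_{1:n}$ and independent random bits $\rho$ to levels $T_0,T_1,\dots$. Level $T_l$ consists of disjoint subsets of $\mathcal X$, called clusters, which together cover the sample. Each has diameter at most $2^{-l}$ and contains a sample point. For $l>0$, each cluster of $T_l$ has a *parent* in $T_{l-1}$ containing all its sample points. The tree has *tree-growth rate* $\kappa\ge1$ on the sample if $|T_l|\le2^{\kappa l}$ for all $l$.

**Definition 2 (VC of clusters).** Let $\mathcal C_T(\rho)$ be the class of clusters that $T$ can produce with bits $\rho$, over all levels and all samples of size $n$. The procedure has *VC-cluster dimension* $V=V_{T,\delta}$ if $\mathbb P_\rho(\mathrm{VC}(\mathcal C_T(\rho))\le V)\ge1-\delta$.

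Necessarily $V\ge1$. Indeed, for $x\neq x'$, the samples $(x,\dots,x)$ and $(x',\dots,x')$ produce at a deep level one cluster that contains $x$ and one that omits it.

### 2.2. Distributional properties

Write $\eta_C=\mathbb P(Y=1\mid X\in C)$.

**Definition 3 (Clusterability of labels).** Let $B(\tau,r)$ be the union of all $C\in\bigcup_\rho\mathcal C_T(\rho)$ with diameter at most $r$ and $|\eta_C-1/2|<\tau$. Set $\Gamma(\tau,r)=\mu(B(\tau,r))$.

The set $B(\tau,r)$ depends on neither the sample nor $\rho$. When $\mu(C)=0$ we put $\eta_C=0$. This choice minimizes $\Gamma$, so the query bound also holds under any other convention.

## 3. Labeling Procedure

**Algorithm 1** (Kpotufe et al., 2015). Start with the active set $\mathcal C^0=T_0$. For $l=0,1,\dots$, until all points are labeled, put
$$\delta_l=\frac{\delta}{|\mathcal C^l|\,2^{l+1}},\qquad m_l=\left\lceil\frac{9\ln(8/\delta_l)}{\epsilon}\right\rceil,$$
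and process each $C\in\mathcal C^l$ as follows.

1. If $\mu_n(C)<\epsilon$, request the labels of all sample points in $C$.
2. Otherwise *test* $C$: draw $m_l$ of its sample points uniformly with replacement and request their labels.
   - If some label occurs at most $m_l\epsilon/3$ times, give the other label to all sample points in $C$.
   - If not, *split* $C$ by adding its children to $\mathcal C^{l+1}$.

A request for point $i$ always returns $Y_i$. As in the original analysis, each label is paid for once, so the number $Q$ of labels requested is at most $n$.

## 4. Results

### 4.1. Error bound

The procedure is accurate for every distribution. This is Theorem 6 of Kpotufe et al. (2015). It plays no part in the query bound, and we include a proof in Appendix A for completeness.

**Theorem 4 (Labeling error).** *Let $0<\epsilon,\delta<1$. With probability at least $1-\delta$, Algorithm 1 assigns a label other than $Y_i$ to at most $n\epsilon$ indices $i$.*

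### 4.2. Label query bound

The following is the main result. Its proof is in Section 6.

**Theorem 5.** *Let $0<\epsilon,\delta<1/2$ and $\tau_\epsilon=1/2-\epsilon/162$, and assume*
$$n\ge 81\,\bigl(16V_{T,\delta}\ln 2n+\ln(8/\delta)\bigr)/\epsilon^2 .$$
*With probability at least $1-2\delta$, for every $\kappa$ that is a tree-growth rate on the sample and every integer $l\ge0$,*
$$Q\le 2^{\kappa l+1}\,n\epsilon+n\,\Gamma(\tau_\epsilon,2^{-l}).$$

Since $2\le2\kappa l$ for $l\ge1$, on the same event we have
$$Q\le\inf_{l\ge1}\ 2^{\kappa l}(2\kappa l)\,n\epsilon+n\Bigl(\Gamma(\tau_\epsilon,2^{-l})+\sqrt{\Gamma(\tau_\epsilon,2^{-l})\,\alpha_n}+\alpha_n\Bigr),$$
where $\alpha_n=(\ln2n+\ln(8/\delta))/n$. This is Theorem 7 of Kpotufe et al. (2015), which is stated there with probability $1-8\delta$.

**Remark.** Their infimum over $l\in\mathbb N$ has to be read as $l\ge1$, because its first term vanishes at $l=0$. For example, take $Y\equiv0$, a dyadic tree on uniform data in $[0,1]$, $\delta=1/10$ and $n=\lceil\epsilon^{-3}\rceil$, and let $\epsilon\to0$. The expression at $l=0$ is $O(\ln(1/\epsilon))$, while the first test requests $\Theta(1/\epsilon)$ distinct labels with probability tending to one. Theorem 5 does cover $l=0$.

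## 5. Instantiation of results

We illustrate the bound under the Probabilistic Lipschitzness condition of Urner et al. (2013), in the form used by Kpotufe et al. (2015). Let $\Lambda(\lambda)$ be the $\mu$-mass of the points $x$ for which $\mu\{x':|\eta(x)-\eta(x')|>\|x-x'\|/\lambda\}>0$.

**Corollary 6.** *Suppose also that $\min\{\eta,1-\eta\}\le\epsilon/162$ almost everywhere, and that $\Lambda(\lambda)\le\lambda^\alpha$ for some $\alpha>0$ and all $\lambda>0$. On the event of Theorem 5, $Q\le(2^{2\kappa+1}+1)\,\epsilon^{\alpha/(\kappa+\alpha)}\,n$.*

**Proof.** For $x$ outside a set of mass $\Lambda(2r)$, almost every $x'$ within distance $r$ has $|\eta(x)-\eta(x')|\le1/2$. By the noise assumption, $\eta(x)$ and $\eta(x')$ are then within $\epsilon/162$ of the same endpoint of $[0,1]$. Hence $\Gamma(\tau_\epsilon,r)\le(2r)^\alpha$. Take $l=1+\lceil\log_2(1/\epsilon)/(\kappa+\alpha)\rceil$ in Theorem 5. ∎

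## 6. Analysis of the label complexity bound in Theorem 5

We use two classical facts.

- A class of VC dimension at most $V$ has at most $(k+1)^V$ traces on any $k$ points (Sauer, 1972).
- A $\mathrm{Binomial}(n,p)$ variable exceeds $np+n\epsilon$ with probability at most $e^{-2n\epsilon^2}$ (Hoeffding, 1963).

The assumption on $n$ implies $n\epsilon\ge2$, and it can be rewritten as
$$(2n)^{16V}e^{-n\epsilon^2/81}\le\delta/8. \tag{1}$$

A product of independent weights of mean at most one has mean at most one. The first lemma shows that, after a slight damping, the weight may be chosen in view of the sample.

**Lemma 7 (Products of weights).** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal W$ be a nonempty family of strictly positive functions, each with $\mathbb E\,w(Z_1)\le1$, having at most $M$ distinct restrictions to any $2n$ points. Then*
$$\mathbb E\,\sup_{w\in\mathcal W}\ \prod_{i=1}^n\frac{2w(Z_i)}{w(Z_i)+1}\le M .$$

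**Proof.** Put $Z_i^0=Z_i$, and let $Z^1_{1:n}$ be an independent copy of the sample. For $\sigma\in\{0,1\}^n$ define
$$q_w(\sigma)=\prod_{i=1}^n\frac{w(Z_i^{\sigma_i})}{w(Z_i^0)+w(Z_i^1)} .$$
Given both samples, each $q_w$ is a probability distribution on $\{0,1\}^n$, and at most $M$ of them are distinct. So $\sum_\sigma\sup_wq_w(\sigma)\le M$. Swapping $Z_i^0$ and $Z_i^1$ preserves the joint law, so the $2^n$ terms of this sum have equal expectations. Therefore $\mathbb E\sup_w2^nq_w(\mathbf 0)\le M$.

For each $w$, Jensen's inequality for $t\mapsto1/(w(Z_i)+t)$ and the independence of the $Z_i^1$ give
$$\prod_{i=1}^n\frac{2w(Z_i)}{w(Z_i)+1}\le\prod_{i=1}^n\frac{2w(Z_i)}{w(Z_i)+\mathbb E\,w(Z_i^1)}\le\mathbb E\bigl[2^nq_w(\mathbf 0)\mid Z_{1:n}\bigr].$$
Take the supremum over $w$, move it inside the conditional expectation, and integrate. ∎

Call a set $C$ *pure* if $|\eta_C-1/2|\ge\tau_\epsilon$. Equivalently, some label $y_C$ satisfies
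$$\mathbb P(X\in C,\ Y=y_C)\le\frac{\epsilon}{162}\,\mu(C).\tag{2}$$
Call $C$ *sample-pure* if some label is carried by at most an $\epsilon/9$ fraction of its sample points. The next lemma replaces Lemma 16 of Kpotufe et al. (2015).

**Lemma 8 (Pure clusters are sample-pure).** *Assume (1), and let $\mathcal C$ be a fixed class of VC dimension at most $V$. With probability at least $1-\delta/8$, every pure $C\in\mathcal C$ with $\mu_n(C)\ge\epsilon$ is sample-pure.*

**Proof.** Let $Z_i=(X_i,Y_i)$ and $a=\epsilon/54$. For each pure $C\in\mathcal C$ define
$$w_C(x,y)=\begin{cases}1&x\notin C,\\ 3&x\in C,\ y=y_C,\\ 1-a&x\in C,\ y\ne y_C.\end{cases}$$
By (2), $\mathbb E\,w_C\le(1-\mu(C))+a\mu(C)+(1-a)\mu(C)=1$. The restriction of $w_C$ to $2n$ labeled points is determined by $y_C$ and the trace of $C$. So Lemma 7 applies with $M=2(2n+1)^V\le(2n)^{16V}$.

In the three cases, $2w_C/(w_C+1)$ equals
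$$1,\qquad \frac32\ge e^{1/3},\qquad \frac{2-2a}{2-a}\ge\frac1{1+a}\ge e^{-a},$$
where the last case uses $a\le1/2$. Suppose a pure $C$ holds $N\ge n\epsilon$ sample points and is not sample-pure. Then more than $N\epsilon/9$ of them carry $y_C$, so
$$\prod_{i=1}^n\frac{2w_C(Z_i)}{w_C(Z_i)+1}\ge\exp\Bigl(\frac{N\epsilon}{27}-\frac{N\epsilon}{54}\Bigr)\ge e^{n\epsilon^2/54}.$$
By Lemma 7 and Markov's inequality, such a $C$ exists with probability at most $Me^{-n\epsilon^2/54}$. By (1), this is at most $\delta/8$. ∎

### 6.1. Proof of Theorem 5

Since $Q\le n$ and $n\epsilon\ge2$, the bound is trivial when $2^l>n$. We therefore consider only the levels with $2^l\le n$, of which there are at most $n$. Write $B_l=B(\tau_\epsilon,2^{-l})$. We use three events.

**(a) Every pure cluster of the tree with $\mu_n(C)\ge\epsilon$ is sample-pure.** Condition on $\rho$, and apply Lemma 8 to $\mathcal C_T(\rho)$ whenever this class has VC dimension at most $V$. The failure probability is at most $\delta+\delta/8$.

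**(b) No sample-pure cluster is split.** Condition on the labeled sample, the tree and all draws before level $j$. This fixes $\mathcal C^j$ and $m=m_j$. In a test of a sample-pure cluster, the count $K$ of its rare label is $\mathrm{Binomial}(m,p)$ with $p\le\epsilon/9$. Thus $\mathbb E\,e^K\le(1+2p)^m\le e^{2m\epsilon/9}$, and the cluster is split with probability at most
$$\mathbb P(K>m\epsilon/3)\le e^{-m\epsilon/9}\le\delta_j/8 .$$
Summing over $\mathcal C^j$ and then over $j$ bounds the failure probability by $\sum_{j\ge0}2^{-j-1}\delta/8=\delta/8$.

**(c) For each level considered, $\mu_n(B_l)\le\Gamma(\tau_\epsilon,2^{-l})+\epsilon$.** The sets $B_l$ are fixed. By Hoeffding's bound and (1), the failure probability is at most $ne^{-2n\epsilon^2}\le\delta/8$.

With probability at least $1-2\delta$ all three events hold, and none of them refers to $\kappa$. Assume they hold, and fix a tree-growth rate $\kappa$ and a level $l$ with $2^l\le n$.

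For $j\le l$ we have $|\mathcal C^j|\,2^{j+1}\le2n^2$, so (1) gives $8/\delta_j\le e^{n\epsilon^2/81}$. Hence $m_j\le\lceil n\epsilon/9\rceil\le n\epsilon$. Every active cluster at these levels therefore costs at most $n\epsilon$ labels, whether it is tested or queried in full.

A point queried after level $l$ lies in a cluster that was split at level $l$. That cluster has $\mu_n(C)\ge\epsilon$, so by (a) and (b) it is not pure. Its diameter is at most $2^{-l}$, so it is contained in $B_l$. By (c),
$$Q\le n\epsilon\sum_{j=0}^l2^{\kappa j}+n\mu_n(B_l)\le n\epsilon\Bigl(1+\sum_{j=0}^l2^{\kappa j}\Bigr)+n\,\Gamma(\tau_\epsilon,2^{-l}).$$
Since $2^\kappa\ge2$, the factor in parentheses is at most $2^{\kappa l+1}$. ∎

## References

O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. *ICML*, pages 208–215, 2008.

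W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Kpotufe, R. Urner, and S. Ben-David. Hierarchical label queries with data-dependent partitions. *COLT*, PMLR 40:1176–1189, 2015.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

A. Saha and A. Ramdas. Testing exchangeability by pairwise betting. *AISTATS*, PMLR 238:4915–4923, 2024.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

R. Urner, S. Wulff, and S. Ben-David. PLAL: Cluster-based active learning. *COLT*, 2013.

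S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49, 2018.

## Appendix A. Labeling Error

**Proof of Theorem 4.** We follow the original argument, with a direct binomial estimate. Condition as in (b) of Section 6.1, and consider a test of size $m=m_j$. Suppose a label has frequency $p>\epsilon$ among the sample points of the cluster. Its count $K$ in the test satisfies $\mathbb E\,e^{-K}\le(1-p/2)^m\le e^{-m\epsilon/2}$, so
$$\mathbb P(K\le m\epsilon/3)\le e^{-m\epsilon/6}\le\delta_j/8 .$$
Summing over both labels, all active clusters and all levels gives at most $\delta/4$. Outside this event, each cluster labeled by a test has at most an $\epsilon$ fraction of its sample points mislabeled. No two such clusters share a sample point, and all other assigned labels are correct. ∎
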